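# Overlap equivalence in short range spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parisi and Ricci-Tersenghi traced ultrametricity to two hypotheses, stochastic stability and overlap equivalence. We prove overlap equivalence for two classes of Ising spin glasses with centered Gaussian disorder, in every dimension and at every positive temperature. For the nearest neighbor Edwards–Anderson model in a Gaussian field, with a vanishing perturbation that ensures stochastic stability, the link overlap is in every limit a continuous, strictly increasing function of the spin overlap $q$. If all pairs of spins are coupled, with summable standard deviations that may decay arbitrarily fast, no perturbation is needed and the results hold in every translation covariant metastate. In a Gaussian field the overlap of every square integrable observable is then a continuous function of $q$, and two replicas at fixed $q$ are ergodic. In zero field the overlaps of even observables are functions of the link overlap, and of $q^2$ wherever $q\neq0$.

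## 1 Introduction

Two equilibrium configurations of a spin glass can be compared through their spins, their bonds, or any other local observable. Each choice gives an overlap. The theory of replica symmetry breaking works with a single one, and so relies on the hypothesis that the others carry no further information. Parisi and Ricci-Tersenghi [1] called this hypothesis *overlap equivalence*. They argued that together with stochastic stability [2, 3] it leads to ultrametricity, and they pointed out the value of testing or proving it.

Panchenko has since shown that the Ghirlanda–Guerra identities, a strong form of stochastic stability, imply ultrametricity [4]. When the identities hold jointly for several overlaps, these are *synchronized*: they are nondecreasing functions of a common parameter [5]. This is weaker than overlap equivalence, because one overlap may stay constant on a range of the parameter where another varies. Such plateaus are the very point under debate. In the TNT picture [6], for example, the link overlap is trivial and the spin overlap is not. The identities cannot exclude plateaus, since they are preserved when an overlap is replaced by a function of itself.

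In finite dimensions the evidence for overlap equivalence has been numerical [7, 8, 9]. The closest rigorous results are the following.

- Arguin and Damron proved stochastic stability for the link overlap [10]. Contucci, Mingione and Starr proved its ultrametricity after a perturbation [11].
- For short range models with multispin interactions, Newman, Read and Stein proved single-replica equivalence [12]. Read [13] obtained ultrametricity when the overlap takes finitely many values. He also showed that in an indecomposable metastate overlap equivalence holds either always or never.
- Aronow, Lopatto, Marinari and Parisi [14] identified the law of local overlaps in the Edwards–Anderson model with a Gaussian field, in the limit $d\to\infty$.

Our aim is to prove overlap equivalence in fixed dimension, for centered Gaussian disorder. Theorem 1 concerns the link and spin overlaps of the nearest neighbor model in a Gaussian field, with a vanishing perturbation. Theorem 2 concerns all square integrable observables (even ones in zero field), without perturbation. It requires every pair coupling to have positive variance, with summable standard deviations. This covers the model of [1, Appendix I] when its rapidly decreasing variances are positive, and the nearest neighbor model with an arbitrarily weak tail.

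The mechanism is local. Suppose that the spin overlap is the same at two levels of the tree of states. Then the difference of the free energies attached to these levels does not respond to local fields, whatever the values of the local couplings. We may therefore apply infinite fields at two sites without changing it. This freezes the bond between the sites, so the difference cannot respond to that bond either. Hence the link overlap is also the same at the two levels.

The conclusion resembles Lebowitz's theorem that, in a ferromagnet, agreement of the energies forces agreement of all even correlations [15]. Large fields acting on a cascade were used by Panchenko, for a different purpose, in diluted mean field models [16].

As in [1], we do not decide whether replica symmetry is broken. The results say what form the breaking must take if it occurs.

Section 2 defines the models. Section 3 isolates the three properties that the argument uses, and Section 4 contains the theorems and their proofs. The three properties are verified in the two appendices.

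## 2 The models and their overlaps

We add to $\mathbb Z^d$ a ghost site $*$ with $\sigma_*=1$, so that a field is a coupling to the ghost. For a bond $e=\{x,y\}$ put $\sigma_e=\sigma_x\sigma_y$. The Boltzmann weight is formally $\exp\sum_eJ_e\sigma_e$. The $J_e$ are independent centered Gaussian variables with variances

$$K_{xy}=K(x-y),\qquad K_{x*}=K_*,\qquad \sum_x\sqrt{K(x)}<\infty .$$

The inverse temperature is absorbed in the variances.

A bond is *active* if $K_e>0$. Let $\mathcal V$ be the space of functions $V=\text{const}+\sum v_e\sigma_e$, where the sum runs over finitely many active bonds. The law of $J+v$ has density

$$\rho_V(J)=\exp\sum_e\Big(\frac{v_eJ_e}{K_e}-\frac{v_e^2}{2K_e}\Big)$$

with respect to the law of $J$.

An *observable* is a measurable function $O(J,\sigma)$, and $O_x$ is its translate by $x$. It is *local* if it depends on finitely many spins and couplings. If $K_*>0$, every observable is called *admissible*. If $K_*=0$, the admissible observables are those that are even in $\sigma$. Replicas are denoted $\sigma^1,\sigma^2,\dots$ and their Gibbs average is $\langle\cdot\rangle$. The symbols $\mathbb P$ and $\mathbb E$ refer to all the randomness, replicas included.

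**Model A (nearest neighbors).** Here $K_*>0$, and $K$ equals a positive constant on nearest neighbors and vanishes elsewhere. On a torus of $N$ sites, the spin and link overlaps are

$$q=\frac1N\sum_x\sigma^1_x\sigma^2_x,\qquad q_{\rm link}=\frac1{dN}\sum_{e\ {\rm n.n.}}\sigma^1_e\sigma^2_e .$$

We add to the energy an independent centered Gaussian process with covariance

$$s_N^2\sum_{k+m\ge1}4^{-k-m}q^k\,q_{\rm link}^m,\qquad s_N\to\infty,\quad s_N^2/N\to0 . \tag{1}$$

This does not change the limiting free energy per spin, and $s_N$ may diverge as slowly as we wish.

**Model B (all pairs).** Here $K(x)>0$ for all $x\ne0$, and $K_*\ge0$. There is no perturbation. A (translation covariant) *metastate* is a translation invariant law of a pair $(J,\Gamma)$, with $J$ as above and $\Gamma$ an infinite volume Gibbs state for $J$, such that

$$\mathbb E\,\Phi(J+v,\Gamma^V)=\mathbb E\,\rho_V(J)\,\Phi(J,\Gamma),\qquad \Gamma^V=\frac{e^V\,\Gamma}{\Gamma(e^V)}, \tag{2}$$

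for all $V\in\mathcal V$ and all bounded $\Phi$. Limits of periodic boxes provide examples [17, 13]. Replicas are drawn independently from $\Gamma$.

For an observable with $\mathbb E\,O(J,\sigma^1)^2<\infty$, the ergodic theorem defines

$$q_O=\lim_{\Lambda}\frac1{|\Lambda|}\sum_{x\in\Lambda}O_x(J,\sigma^1)\,O_x(J,\sigma^2),$$

where $\Lambda$ runs over centered cubes. The spin overlap $q$ corresponds to $O=\sigma_0$. The link overlap is the average of $q_{\sigma_e}$ over the $d$ directions of a nearest neighbor bond $e$.

## 3 The assumptions

Consider couplings $J$, configurations $(\sigma^l)_{l\ge1}$ and a bounded symmetric array $(R_{ll'})$, jointly exchangeable in the replica indices. Let $\mu$ be the law of $R=R_{12}$ and $S$ its support. We use three properties.

**(S1) Stochastic stability.** The array is ultrametric: $R_{23}\ge\min(R_{12},R_{13})$. For $n\geq1$, given $J$, $\sigma^1,\dots,\sigma^n$ and $(R_{ll'})_{l,l'\le n}$, the law of $R_{1,n+1}$ is
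$$\frac1n\Big(\mu+\sum_{l=2}^n\delta_{R_{1l}}\Big).$$

**(S2) Equilibrium.** Given all the other variables, $\sigma^1_z$ has law proportional to $\exp(\sigma^1_z\sum_yJ_{zy}\sigma^1_y)$.

**(S3) Covariance.** For $V\in\mathcal V$, let $Z_V=\lim_m m^{-1}\sum_{l\le m}e^{V(\sigma^l)}$. Then, for bounded $\Psi(\sigma^1,\sigma^2,R_{12})$,
$$\mathbb E\big[\Psi\,e^{V(\sigma^1)+V(\sigma^2)}Z_V^{-2}\big]=\mathbb E[\rho_V(J)\Psi].$$

In Model A we extend the couplings and spins periodically. We take any subsequential limit of their joint law with the arrays of $q$ and $q_{\rm link}$, and set $R=(q+q_{\rm link})/2$.

In Model B we choose local admissible observables $O^{(k)}$, bounded by one, whose multiples are dense among the admissible elements of $L^2$. We set $R=\sum_{k\ge1}2^{-k}q_{O^{(k)}}$.

**Proposition 1.** *Properties (S1)–(S3) hold in both models. Each of the following overlaps is almost surely a continuous nondecreasing function of $R\in S$:*

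- *in Model A, $q$ and $q_{\rm link}$;*
- *in Model B, $q_O$ for every admissible $O\in L^2$.*

*In Model B, the law of $(J,\sigma^1)$ and the joint law of these $q_O$ do not depend on the metastate.*

The proof is in the appendices. We write $L_{\rm spin}$, $L_{\rm link}$ and $L_O$ for these functions of $R$.

### 3.1 The tree of states

A *binning* is a partition of $S$, up to a null set, into consecutive intervals $I_0<\dots<I_r$ of positive probability. Put $T_{ll'}=p$ when $R_{ll'}\in I_p$. Let $\zeta_p=\mathbb P(T_{12}\le p)$, with $\zeta_{-1}=0$.

Let $(w_\alpha)_{\alpha\in\mathbb N^r}$ be the weights of the Ruelle cascade with parameters $\zeta_0,\dots,\zeta_{r-1}$. Attach to the vertices of its tree independent uniform variables $\omega$, independent of the weights. The next lemma is a version of Panchenko's hierarchical exchangeability [18].

**Lemma 2.** *There are a function $J(\omega_0)$ and a probability measure $\pi(\omega_0,\dots,\omega_r)$ on configurations such that $(J,(\sigma^l),T)$ can be generated as follows. Evaluate $J$ at the root. Sample leaves $\alpha^l$ independently from $w$. Sample $\sigma^l$ from $\pi$ evaluated along the path to $\alpha^l$. Let $T_{ll'}$ be the depth of the last common ancestor of $\alpha^l$ and $\alpha^{l'}$.*

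*Almost surely, $\pi$ has the single-site conditional laws in (S2).*

*Proof.* Given $T^n=(T_{ll'})_{l,l'\le n}$, any two of the events $\{T_{l,n+1}\ge p\}$ are nested or disjoint. Their probabilities therefore determine the law of $T^{n+1}$. By (S1), these probabilities are those of the cascade, even after conditioning on $J,\sigma^1,\dots,\sigma^n$. Thus $T$ has the cascade law, and $(J,\sigma^1,\dots,\sigma^n)$ is conditionally independent of $T$ given $T^n$.

To distinct leaves $a_1,\dots,a_n\in\mathbb N^{r+1}$, assign the law of $(J,\sigma^1,\dots,\sigma^n)$ given that $T^n$ is their matrix of ancestor depths. This event has positive probability. By the conditional independence and exchangeability, these laws are consistent. They define a process on $\mathbb N^{r+1}$ that is invariant under the automorphisms of the tree.

By the theorem of Austin and Panchenko [19], such a process has the law of a fixed function of independent uniform variables along the path to each leaf. Since $J$ is the same at all leaves, it depends only on the root variable. Integrating out the last variable defines $\pi$.

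Finally, let $\tilde g$ be a local function of $\sigma$ minus its average over $\sigma_z$ under the law in (S2). Then $\mathbb E[\pi(\tilde g)^2]=\mathbb E[\tilde g(\sigma^1)\tilde g(\sigma^2)\mid T_{12}=r]=0$. ∎

Write $\|J_z\|=\sum_y|J_{zy}|$, the field included. For a finite set of sites $A$, the single-site laws give

$$\pi(\sigma_A=b\mid\sigma_{A^c})\ \ge\ 2^{-|A|}\exp\Big(-2\sum_{z\in A}\|J_z\|\Big). \tag{3}$$

For a bounded function $V(\sigma)$, define the free energies at the levels of the tree by

$$f_r(V)=\log\pi(e^V),\qquad f_p(V)=\frac1{\zeta_p}\log\mathbb E\big[e^{\zeta_pf_{p+1}(V)}\mid\omega_0,\dots,\omega_p\big].$$

Put $W_p=\exp\zeta_p(f_{p+1}(V)-f_p(V))$ and
$$M_p^V(U)=\frac{d}{dt}f_p(V+tU)\Big|_{t=0}.$$
Then $M_p^V$ is a probability measure on configurations, and

$$M_p^V(U)=\mathbb E[W_pM^V_{p+1}(U)\mid\omega_0,\dots,\omega_p]. \tag{4}$$

The invariance property of Ruelle cascades [20, 21] states that, for bounded $U$ and $V$,

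$$\mathbb E\Big[\mathbf 1_{T_{12}=p}\,U(\sigma^1)U(\sigma^2)\frac{e^{V(\sigma^1)+V(\sigma^2)}}{Z_V^2}\,\Big|\,\omega_0\Big]=(\zeta_p-\zeta_{p-1})\,\mathbb E\big[W_0\cdots W_{p-1}M_p^V(U)^2\mid\omega_0\big]. \tag{5}$$

### 3.2 Hidden spins

In Model B a weakly coupled spin can mediate a multispin interaction. The construction is familiar from Boltzmann machines [22]; a related use of a single site appears in [14].

Call $z$ *$\eta$-free* if $\|J_z\|\le\eta$. This event has positive probability for every $\eta>0$. By ergodicity of $J$, there are almost surely infinitely many $\eta$-free sites.

Let $A$ be a finite nonempty set, containing the ghost exactly when $K_*>0$. For $b\in\{\pm1\}^A$, let $\chi$ be the indicator of $\sigma_A=\pm b$. Every bounded local admissible observable is a finite combination of such indicators, with coefficients that are bounded local functions of $J$.

**Lemma 3.** *In Model B, fix $\chi$, $t>0$, $\eta>0$ and a site $z\notin A$. There are $V^z\in\mathcal V$ and $c>0$ with the following property. Suppose that $z$ is $\eta$-free and that a probability measure $\nu$ has the conditional law (S2) at $z$. Then, for every $g\ge0$ that does not depend on $\sigma_z$,*
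$$e^{-3\eta}\,c\,\nu(ge^{t\chi})\le\nu(ge^{V^z})\le e^{3\eta}\,c\,\nu(ge^{t\chi}).$$

*Proof.* Fix $a\in A$ and put $m=\sum_{i\in A\setminus\{a\}}(1-b_ib_a\sigma_i\sigma_a)$. Then $m=0$ when $\chi=1$, and $m\ge2$ otherwise. Take

$$V^z=\sigma_z\sigma_a(\lambda m-u)-\lambda m,\qquad e^{2u}=e^t-1 .$$

Since $\sigma_am$ is linear in the spins, $V^z\in\mathcal V$. The uniform average of $e^{V^z}$ over $\sigma_z$ is $\frac12e^{-u}(1+e^{2u-2\lambda m})$. For large $\lambda$ this is within a factor $e^\eta$ of $\frac12e^{-u}e^{t\chi}$. The conditional probabilities of $\sigma_z$ under $\nu$ are within a factor $e^{2\eta}$ of $\frac12$. ∎

## 4 Results

**Theorem 1.** *In Model A, the support of every limit point of the law of $(q,q_{\rm link})$ is the graph of a continuous, strictly increasing function on a compact set. Consequently, as $N\to\infty$,*
$$\mathbb E\,{\rm Var}(q_{\rm link}\mid q)\to0,\qquad \mathbb E\,{\rm Var}(q\mid q_{\rm link})\to0 .$$

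**Theorem 2.** *In Model B the following statements hold in every translation covariant metastate.*

*(a) Let $K_*>0$. For every $O\in L^2$ there is a deterministic, continuous, nondecreasing function $F_O$ such that $q_O=F_O(q)$ almost surely. The link overlap is a strictly increasing function of $q$. For almost every $q$, the conditional law of $(J,\sigma^1,\sigma^2)$ given $q$ is ergodic under translations.*

*(b) Let $K_*=0$. For every even $O\in L^2$, the overlap $q_O$ is almost surely a continuous nondecreasing function of $q_{\rm link}$, and $q^2$ is a nondecreasing function of $q_{\rm link}$. On the event $q\neq0$, the link overlap, and hence each such $q_O$, is almost surely a function of $q^2$.*

*(c) In both cases the overlaps of admissible observables in $L^2$ are ultrametric, and their joint law for two replicas does not depend on the metastate.*

### 4.1 Comparing two levels

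Fix a binning and two levels $p<p'$. Define

$$D(V)=f_{p'}(V)-f_p(V),\qquad \delta^V(U)=M^V_{p'}(U)-M^V_p(U).$$

Thus $D(0)=0$, and $\delta^V(U)$ is the derivative of $D$ at $V$ in the direction $U$. By Lemma 2 and (4) with $V=0$, every bounded observable $U$ satisfies

$$\Delta(U):=\mathbb E[U(\sigma^1)U(\sigma^2)\mid T_{12}=p']-\mathbb E[U(\sigma^1)U(\sigma^2)\mid T_{12}=p]=\mathbb E\,\delta^0(U)^2 . \tag{6}$$

We need three estimates, none of which depends on the binning.

The first carries information to other values of the couplings. For $V\in\mathcal V$ and a function $U(\sigma)$ with $|U|\le1$,

$$\mathbb E\,\delta^V(U)^2\le 2e^{2\|V\|_\infty}\|\rho_V\|_2\ \Delta(U)^{1/2}. \tag{7}$$

Indeed, (S3) and (5) give $\mathbb E[W_0\cdots W_{k-1}M_k^V(U)^2]=\mathbb E[\rho_VM^0_k(U)^2]$ for each $k$. Subtract the cases $k=p'$ and $k=p$. By the martingale relation (4), and because $\rho_V$ depends only on $\omega_0$,

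$$\mathbb E[W_0\cdots W_{p'-1}\,\delta^V(U)^2]=\mathbb E[\rho_V\,\delta^0(U)^2].$$

The right side is at most $2\|\rho_V\|_2\Delta(U)^{1/2}$. On the left side, since $|f_k|\le\|V\|_\infty$,
$$\log(W_0\cdots W_{p'-1})=\zeta_{p'-1}f_{p'}-\sum_{k<p'}(\zeta_k-\zeta_{k-1})f_k\ge-2\|V\|_\infty .$$
This proves (7).

The second estimate holds because the recursion for $f_k$ is monotone and commutes with adding constants. For a constant $c$ and a given $J$,

$$|f_r(V)-f_r(V')-c|\le\kappa\ \text{ a.s.}\quad\Longrightarrow\quad|D(V)-D(V')|\le2\kappa\ \text{ a.s.} \tag{8}$$

The third is

$$|D(tU)-t\,\delta^0(U)|\le t^2\qquad(|U|\le1). \tag{9}$$

To see this, differentiate the recursion twice. The second derivative of $f_k(tU)$ is the sum of the conditional variances of the later increments of the martingale (4), including the final increment $U-M_r^{tU}(U)$, with weights $\zeta_k,\dots,\zeta_r\le1$. It therefore lies in $[0,1]$.

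### 4.2 Freezing a bond

Now take a sequence of binnings and pairs of levels, indexed by $j$. Let $\mathcal N$ be the set of $U\in\mathcal V$ such that

$$D_j(V+tU)-D_j(V)\to0\ \text{ in probability, for all }V\in\mathcal V,\ t\in\mathbb R. \tag{10}$$

This is a linear subspace of $\mathcal V$ containing the constants.

**Lemma 4.**

*(i) If $e$ is active and $\Delta_j(\sigma_e)\to0$, then $\sigma_e\in\mathcal N$.*

*(ii) If $U\in\mathcal N$, and $U'\in\mathcal V$ is constant on the set where $U$ is maximal, then $U'\in\mathcal N$.*

*(iii) If $\mathcal N=\mathcal V$, then $\Delta_j(\sigma_e)\to0$ for every active bond. In Model B, moreover, $\Delta_j(O)\to0$ for every bounded local admissible $O$.*

*Proof.* (i) Integrate (7) along the segment from $V$ to $V+t\sigma_e$.

(ii) Let $c$ be the value of $U'$ on the set where $U$ is maximal. By (3), the $\pi$-measure of this set is bounded below by a positive function of $J$. Since $U$ takes finitely many values,

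$$|f_r(V+U'+tU)-f_r(V+tU)-c|\le\kappa(t,J),$$

where $\kappa$ does not depend on $j$ and tends to zero as $t\to\infty$. By (8),

$$|D_j(V+U'+tU)-D_j(V+tU)|\le2\kappa(t,J).$$

By (10), removing $tU$ from either term changes it by a quantity that tends to zero in probability. Let $j\to\infty$ and then $t\to\infty$. This gives $D_j(V+U')-D_j(V)\to0$. The same argument applies to every multiple of $U'$.

(iii) Since $D_j(0)=0$, we have $D_j(V)\to0$ in probability for all $V\in\mathcal V$. Apply (9) to $U=\sigma_e$, and let $j\to\infty$ and then $t\downarrow0$. We get $\delta_j^0(\sigma_e)\to0$ in probability, and hence in $L^2$ because it is bounded.

In Model B, fix $\chi$ and $t,\eta>0$. Choose a finite set of sites outside $A$ that contains an $\eta$-free site with probability at least $1-\eta$. If $z$ is $\eta$-free, Lemma 3 and (8) give $|D_j(t\chi)-D_j(V^z)|\le6\eta$. Each $D_j(V^z)$ tends to zero and $\eta$ is arbitrary, so $D_j(t\chi)\to0$ in probability.

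By (9), $\delta^0_j(\chi)\to0$. Since $J$ depends only on $\omega_0$, the map $\delta^0_j$ is linear over functions of $J$. The claim for $O$ follows. ∎

**Corollary 5.** *Suppose that $K_*>0$ and $\Delta_j(\sigma_x)\to0$ for every site, or that $\Delta_j(\sigma_e)\to0$ for every nearest neighbor bond. Then $\mathcal N=\mathcal V$.*

*Proof.* In the first case $\mathcal N$ contains every $\sigma_x$, by Lemma 4(i). For an active bond $\{x,y\}$, apply Lemma 4(ii) with $U=\sigma_x+\sigma_y$ and $U'=\sigma_x\sigma_y$.

In the second case $\mathcal N$ contains the nearest neighbor bonds. For another active bond between lattice sites $x$ and $y$, let $U$ be the sum of $\sigma_e$ along a path from $x$ to $y$, and let $U'=\sigma_x\sigma_y$.

If $K_*>0$, the fields remain to be treated. For neighbors $x,y$, take $U=\pm\sigma_x\sigma_y$ and $U'=\sigma_x\mp\sigma_y$. Both combinations lie in $\mathcal N$, and hence so does $\sigma_x$. ∎

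### 4.3 There are no plateaus

Let $a<a'$ be points of $S$. Choose binnings in which $I_p$ and $I_{p'}$ are neighborhoods of $a$ and $a'$ in $S$, shrinking to these points.

By translation invariance, the conditional mean of a local two-replica product given $R$ equals that of the corresponding overlap. Proposition 1 and (6) therefore give the following limits.

- If $K_*>0$, then $\Delta_j(\sigma_x)\to L_{\rm spin}(a')-L_{\rm spin}(a)$.
- The average of the nonnegative numbers $\Delta_j(\sigma_e)$ over the $d$ directions tends to $L_{\rm link}(a')-L_{\rm link}(a)$.
- In Model B, $\Delta_j(O^{(k)})\to L_{O^{(k)}}(a')-L_{O^{(k)}}(a)$.

Suppose that $L_{\rm link}(a)=L_{\rm link}(a')$, or that $K_*>0$ and $L_{\rm spin}(a)=L_{\rm spin}(a')$. By Corollary 5 and Lemma 4(iii), all these limits vanish. But $R$ is a convex combination of the corresponding overlaps, so $a=a'$. This is a contradiction.

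Thus $L_{\rm link}$ is strictly increasing on $S$, and so is $L_{\rm spin}$ when $K_*>0$. They are continuous and $S$ is compact, so their inverses are continuous.

*Proof of Theorem 1.* The required function is $L_{\rm link}\circ L_{\rm spin}^{-1}$. Extend it to a continuous function $F$ on $[-1,1]$. Along the chosen subsequence, $\mathbb E(q_{\rm link}-F(q))^2\to0$. Every subsequence has a further subsequence of this kind, so $\mathbb E\,{\rm Var}(q_{\rm link}\mid q)\to0$. The other limit is proved in the same way. ∎

*Proof of Theorem 2, first part.* In (a) take $F_O=L_O\circ L_{\rm spin}^{-1}$, and in (b) take $L_O\circ L_{\rm link}^{-1}$. Part (c) follows from Proposition 1, since a nondecreasing function of an ultrametric array is ultrametric. It remains to prove the assertions about $q^2$ in (b) and the ergodicity in (a).

### 4.4 Zero field

For bounded observables $O$ and $O'$, the mean ergodic theorem gives

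$$\frac1{|\Lambda|}\sum_{y\in\Lambda}q_{OO'_y}\longrightarrow q_O\,q_{O'}\quad\text{in }L^2. \tag{11}$$

In particular, $q^2$ is a limit of averages of the overlaps $q_{\sigma_0\sigma_y}$. It is therefore a nondecreasing function of $R$, and hence of $q_{\rm link}$.

Only countably many level sets of a monotone function contain more than one point. So it suffices to show that $R$ is almost surely constant on $\{q^2=c\}$ whenever $c>0$ and this event has positive probability. Suppose that it is not. Split the level set into two bins of positive probability, at levels $p$ and $p'=p+1$, and use this binning for every $j$.

There are no fields to apply now, but the order of the state supplies a substitute. Given $\omega_0,\dots,\omega_p$, draw a reference configuration $\tau$ from $M^0_p$, independently of the later variables. Two independent samples of $M_p^0$ have $q^2=c$. Therefore, almost surely,

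$$\varepsilon(\sigma)=\frac1{\sqrt c}\lim_\Lambda\frac1{|\Lambda|}\sum_{y\in\Lambda}\tau_y\sigma_y$$

exists and equals $\pm1$ for $\pi$-almost every $\sigma$.

By (6) and (11), the average of $\Delta(\sigma_x\sigma_y)$ over $y\in\Lambda$ tends to $c-c=0$. By (7), for every $V\in\mathcal V$ the average of $|\delta^V(\sigma_x\sigma_y)|$ tends to zero in $L^2$. Dominated convergence then gives

$$\delta^V(\sigma_x\varepsilon)=0\quad\text{almost surely}.$$

By continuity in the coefficients, this holds simultaneously for all $V\in\mathcal V$ and all $x$. It extends to the potentials $V+t(\sigma_x+\sigma_y)\varepsilon$. Indeed, since all pairs are active, these are bounded $\pi$-almost everywhere limits of elements of $\mathcal V$. Integrating in $t$, we obtain

$$D\big(V+t(\sigma_x+\sigma_y)\varepsilon\big)=D(V).$$

The value of $\varepsilon$ is unaffected by flipping finitely many spins. So (3) bounds $\pi(\sigma_x=\sigma_y=\varepsilon)$ below by a positive function of $J$. The proof of Lemma 4(ii) now applies with $U=(\sigma_x+\sigma_y)\varepsilon$ and $U'=\sigma_x\sigma_y$, and shows that $\mathcal N=\mathcal V$.

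By Lemma 4(iii), $\Delta(O^{(k)})=0$ for all $k$. Thus $R$ has the same conditional mean on $I_p$ and on $I_{p'}$, which is impossible. This proves (b).

### 4.5 The ensemble at fixed overlap

Let $K_*>0$, and let $O,O'$ be local observables bounded by one. Write $q_{O,O'}$ for the spatial average of $O_x(\sigma^1)O'_x(\sigma^2)$. The sum $q_{O,O'}+q_{O',O}=q_{O+O'}-q_O-q_{O'}$ is a function of $q$. We show that its two terms are equal.

Choose a binning such that $q_O$ and $q_{O'}$ vary by at most $\eta$ on each bin. Given $T_{12}=p$ and the variables $\omega_0,\dots,\omega_p$ on their common path, the two replicas are independent with the same law. Under this law, let the vectors
$$u=|\Lambda|^{-1/2}(O_x)_{x\in\Lambda},\qquad u'=|\Lambda|^{-1/2}(O'_x)_{x\in\Lambda}$$
have means $m,m'$ and covariance matrices $C,C'$. With $\|\cdot\|$ the Hilbert–Schmidt norm,

$${\rm Var}(u^1\!\cdot u^2)=\|C\|^2+2\,m\cdot Cm\ge\|C\|^2,$$
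$${\rm Var}(u^1\!\cdot u'^2)={\rm tr}\,CC'+m'\!\cdot Cm'+m\cdot C'm\le2(\|C\|+\|C'\|).$$

The first relation gives $\limsup_\Lambda\mathbb E\|C\|^2\le\eta^2$, and likewise for $C'$. The products $u^1\cdot u'^2$ and $u'^1\cdot u^2$ have the same conditional mean. So the second relation gives $\mathbb E(q_{O,O'}-q_{O',O})^2\le16\eta$. Since $\eta$ is arbitrary, $q_{O,O'}=q_{O',O}$, and this is a function of $q$.

Every bounded local function of $(J,\sigma^1,\sigma^2)$ is a finite linear combination of products $O(\sigma^1)O'(\sigma^2)$. Hence $q$ generates the translation invariant $\sigma$-algebra, up to null sets, and the conditional laws given $q$ are the ergodic components. This completes the proof of Theorem 2. ∎

## 5 Conclusions

Stochastic stability places all the overlaps on one monotone curve. The freedom to move finitely many couplings then removes the plateaus of the link overlap and, in a Gaussian field, those of the spin overlap.

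For the model with all pairs coupled and a Gaussian field, both hypotheses of [1] are now theorems, without any perturbation. In that model the spin overlap is a complete order parameter in the sense proposed in [1]: once it is fixed, no macroscopic quantity of two replicas fluctuates.

Several cases remain open. For the nearest neighbor model we have used a Gaussian field and the perturbation (1), and we have compared only the spin and link overlaps. For the model with all pairs coupled in zero field, we have not excluded that the link overlap fluctuates on the event $q=0$.

## Appendix I

We recall two tools and prove Proposition 1 for Model A.

**Log-concavity.** We take the following observation from [14, 23] and the works cited there. Consider a finite system with Boltzmann weight $\exp\sum_ic_ig_iX_i(\sigma)$. Here the $X_i$ are products of spins, and the $g_i$ are independent standard Gaussian variables.

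Put $\hat g_i=g_iX_i(\sigma^1)$. The partition function satisfies $Z(g)=Z(\hat g)$. So $\sigma^1$ is uniform and independent of $\hat g$, and the density of $\hat g$ is proportional to

$$\exp\Big(-\tfrac12|\hat g|^2+\sum_ic_i\hat g_i-\log Z(\hat g)\Big).$$

Since $\log Z$ is convex, every 1-Lipschitz function $F$ of $\hat g$ satisfies [24]

$${\rm Var}\,F\le1,\qquad\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2}. \tag{12}$$

**Synchronization.** Let $Q=(Q_k)$ be a finite or countable family of positive semidefinite arrays, bounded by one and with constant diagonals. Suppose that they are jointly exchangeable with the replicas. Assume that

$$\mathbb E\Big[\Psi\Big(\sum_{l=1}^nP^{1l}-nP^{1,n+1}\Big)\Big]=\mathbb E\Psi\ \mathbb E[P^{11}-P^{12}] \tag{13}$$

for every monomial $P$ in the $Q_k$, and every bounded function $\Psi$ of $J$, the first $n$ replicas and their overlaps. Then the conditional law in (S1) holds for the vector $Q$, and hence for every function of it.

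Panchenko's theorem [4] states that a bounded, exchangeable, positive semidefinite array with this property is ultrametric. It applies to $R=\sum c_kQ_k$, where the $c_k$ are positive and summable. It also applies to $X=c_kQ_k$ and to $Y=R-X$.

We recall the argument of [5]. Suppose that the support of $(X,Y)$ contained points $(x,y)$ and $(x',y')$ with $x<x'$ and $y>y'$. By the case $n=2$, the pairs $12$ and $13$ would be near these two points with positive probability. Ultrametricity of $X$ and $Y$ would then put $R_{23}$ near $x+y'<\min(x+y,x'+y')$, contradicting ultrametricity of $R$. So the support is totally ordered, and each $Q_k$ is a Lipschitz nondecreasing function of $R$.

**Model A.** Write the perturbation as $s_N\sum2^{-k-m}H_{km}$, with independent terms
$$H_{km}=\sum_B a_B\,g_B\prod_{x\in B}\sigma_x .$$
Here $a_B^2$ is the probability that $k$ uniform sites and $m$ uniform nearest neighbor bonds have symmetric difference $B$. The covariance of $H_{km}$ is $P=q^kq_{\rm link}^m$.

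The other terms of the perturbation can be collected into a finite sum of the same form. Since $\sum a_B^2=1$, (12) gives ${\rm Var}\,H_{km}(\sigma^1)\le1$. Gaussian integration by parts shows that $\mathbb E[\Psi H_{km}(\sigma^1)]$ is $s_N2^{-k-m}$ times the left side of (13). Hence (13) holds with error at most $2^{k+m}\|\Psi\|_\infty/s_N$. In the limit we obtain (S1) and synchronization.

For (S2), let $Y$ now be the sum of the terms of the perturbation that contain $\sigma_z$. Its variance is at most $s_N^2\sum4^{-k-m}(k+2m)/N$, which tends to zero. Let $\langle\cdot\rangle'$ be the Gibbs average without these terms; it is independent of $Y$. The $\ell^1$ distance between the two Gibbs measures is at most $2\langle|e^Y-1|\rangle'$, whose mean tends to zero. Under $\langle\cdot\rangle'$ the conditional law of $\sigma_z$ is exactly that of (S2). Flipping $\sigma_z$ changes the overlaps by $O(1/N)$, so (S2) holds in the limit.

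Property (S3) is exact in finite volume with $\langle e^V\rangle$ in place of $Z_V$. The empirical mean over $m$ replicas approximates $\langle e^V\rangle$ with error $O(m^{-1/2})$ in $L^2$, uniformly in $N$. So (S3) also passes to the limit. ∎

## Appendix II

We prove Proposition 1 for Model B. The overlaps of bounded local observables are unchanged when finitely many spins or couplings are modified. So (S2) follows from the Gibbs property, and (S3) follows from (2).

**One replica.** We first show that the law of $(J,\sigma^1)$ is ergodic and is the same for all metastates.

Let $F(J,\sigma)$ be bounded, local and Lipschitz in $J$. Let $\bar F$ be $|\Lambda|^{-1}$ times the sum of its translates supported in $\Lambda$. Let $\mathbb P_\Lambda$ be the joint law of couplings and spins in $\Lambda$ with free boundary conditions.

In the variables $(\hat g,\sigma)$, the function $\bar F$ has Lipschitz constant $O(|\Lambda|^{-1/2})$ in $\hat g$. It changes by $O(|\Lambda|^{-1})$ when one spin is flipped. By (12) and the bounded differences inequality,

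$$\mathbb P_\Lambda(|\bar F-\mathbb E_\Lambda\bar F|>\eta)\le4e^{-c\eta^2|\Lambda|}.$$

Let $B$ be the sum of $|J_{xy}|$ over $x\in\Lambda$ and $y\in\mathbb Z^d\setminus\Lambda$. Then $\mathbb EB=o(|\Lambda|)$. The marginal of $\Gamma$ in $\Lambda$ is at most $e^{2B}$ times the free Gibbs measure. Therefore

$$\mathbb P(|\bar F-\mathbb E_\Lambda\bar F|>\eta)\le\mathbb P\big(B>\tfrac14c\eta^2|\Lambda|\big)+4e^{-c\eta^2|\Lambda|/2}\longrightarrow0 .$$

Thus $\bar F$ converges to a constant that does not depend on the metastate. This proves both claims.

**Distant tilts.** Write $\langle\cdot\rangle_V$ for the average with all replicas drawn from $\Gamma^V$. Let $\Psi(J,\sigma^1,\dots,\sigma^n)$ and $O$ be bounded and local. Let $V\in\mathcal V$, and let $\varphi(J)$ be bounded.

For all but finitely many $x$, the function $\Psi$ does not depend on the couplings that occur in $V_x$. For such $x$, (2) gives

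$$\mathbb E\big[\varphi_x\langle\Psi\,O_x(\sigma^1)\rangle_{V_x}\big]=\mathbb E[\Psi\,G_x(J,\sigma^1)],\qquad G(J,\sigma)=\rho_V(J)\,\varphi(J-v)\,O(J-v,\sigma).$$

By ergodicity of one replica, the averages of $G_x$ converge in $L^2$ to $\mathbb EG=\mathbb E[\varphi\langle O\rangle_V]$. Hence

$$\lim_\Lambda\frac1{|\Lambda|}\sum_{x\in\Lambda}\mathbb E\big[\varphi_x\langle\Psi\,O_x(\sigma^1)\rangle_{V_x}\big]=\mathbb E\Psi\ \mathbb E[\varphi\langle O\rangle_V]. \tag{14}$$

Now fix $\chi$ and $t,\eta>0$. Enumerate the sites outside $A$ on whose spins $O$ does not depend. Let $\varphi^z$ be the indicator that $z$ is the first $\eta$-free site in this list. Apply (14) with $\varphi=\varphi^z$ and $V=V^z$, and sum over a finite set of $z$ with $\sum_z\mathbb E\varphi^z\ge1-\eta$.

By Lemma 3 we may replace $V^z$ by $t\chi$ on both sides, with a total error $O(\eta)$. The finitely many $x$ for which $\Psi$ depends on the spin at $z+x$ do not affect the limit. Letting $\eta\to0$ gives

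$$\lim_\Lambda\frac1{|\Lambda|}\sum_{x\in\Lambda}\mathbb E\langle\Psi\,O_x(\sigma^1)\rangle_{t\chi_x}=\mathbb E\Psi\ \mathbb E\langle O\rangle_{t\chi}. \tag{15}$$

This also holds for $t=0$, by (14). The second derivatives in $t$ are bounded uniformly in $x$, so we may differentiate at $t=0^+$:

$$\lim_\Lambda\frac1{|\Lambda|}\sum_{x\in\Lambda}\mathbb E\Big[\Psi\,O_x(\sigma^1)\Big(\sum_{l\le n}\chi_x(\sigma^l)-n\chi_x(\sigma^{n+1})\Big)\Big]=\mathbb E\Psi\ \mathbb E\big[O(\sigma^1)(\chi(\sigma^1)-\chi(\sigma^2))\big].$$

**The identities.** Write a bounded local admissible observable as $O=\sum_ic_i(J)\chi_i$. Apply the last formula to $c_iO$ and $\chi_i$, and sum over $i$. The result is (13) for $P=q_O$. The diagonal of this array is constant by ergodicity of one replica.

Products of admissible observables are admissible. So (11) and induction extend (13) to every monomial in the $q_{O^{(k)}}$. By density it extends to every bounded measurable $\Psi(J,\sigma^1,\dots,\sigma^n)$, which includes functions of the overlaps. Appendix I now gives (S1) and the functions $L_{O^{(k)}}$.

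For $O,O'\in L^2$, the Cauchy–Schwarz inequality and ergodicity of one replica give, almost surely,
$$|q_O-q_{O'}|\le\|O-O'\|_2\,(\|O\|_2+\|O'\|_2).$$
So for every admissible $O\in L^2$, the function $L_O$ exists as a uniform limit on $S$ of continuous nondecreasing functions.

Finally, the proof of (15) expresses $\mathbb E\langle O\rangle_{t\chi}$ as a limit of sums of terms $\mathbb EG$. These depend only on the law of one replica. Differentiating at $t=0$ shows that $\mathbb Eq_O$ does not depend on the metastate for bounded local admissible $O$. By (11) the same holds for all joint moments of these overlaps, and the last estimate extends the conclusion to $L^2$. ∎

## References

[1] G. Parisi and F. Ricci-Tersenghi, *On the origin of ultrametricity*, J. Phys. A 33 (2000) 113.

[2] M. Aizenman and P. Contucci, J. Stat. Phys. 92 (1998) 765.

[3] S. Ghirlanda and F. Guerra, J. Phys. A 31 (1998) 9149.

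[4] D. Panchenko, *The Parisi ultrametricity conjecture*, Ann. of Math. 177 (2013) 383.

[5] D. Panchenko, *The free energy in a multi-species Sherrington–Kirkpatrick model*, Ann. Probab. 43 (2015) 3494.

[6] F. Krzakala and O. C. Martin, Phys. Rev. Lett. 85 (2000) 3013; M. Palassini and A. P. Young, ibid. 3017.

[7] P. Contucci, C. Giardinà, C. Giberti and C. Vernia, *Overlap equivalence in the Edwards–Anderson model*, arXiv:cond-mat/0510663.

[8] Janus Collaboration, *Nature of the spin-glass phase at experimental length scales*, arXiv:1003.2569.

[9] C. Chilin, E. Marinari, V. Martín-Mayor, G. Parisi, J. J. Ruiz-Lorenzo and D. Yllanes, *On the true low-energy excitations of the three-dimensional spin glass*, arXiv:2606.07197.

[10] L.-P. Arguin and M. Damron, *Short-range spin glasses and random overlap structures*, arXiv:1010.2677.

[11] P. Contucci, E. Mingione and S. Starr, J. Stat. Phys. 151 (2013) 809.

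[12] C. M. Newman, N. Read and D. L. Stein, *Proof of single-replica equivalence in short-range spin glasses*, arXiv:2207.10208.

[13] N. Read, *Structural analysis of Gibbs states and metastates in short-range classical spin glasses*, arXiv:2406.13071.

[14] P. M. Aronow, P. Lopatto, E. Marinari and G. Parisi, *The local overlap law for the Edwards–Anderson model in high dimension*, arXiv:2612.47098.

[15] J. L. Lebowitz, *Coexistence of phases in Ising ferromagnets*, J. Stat. Phys. 16 (1977) 463.

[16] D. Panchenko, *Structure of finite-RSB asymptotic Gibbs measures in the diluted spin glass models*, J. Stat. Phys. 162 (2016) 1.

[17] M. Aizenman and J. Wehr, Commun. Math. Phys. 130 (1990) 489.

[18] D. Panchenko, *Hierarchical exchangeability in diluted spin glass models*, Probab. Theory Relat. Fields 161 (2015) 619.

[19] T. Austin and D. Panchenko, *A hierarchical version of the de Finetti and Aldous–Hoover representations*, Probab. Theory Relat. Fields 159 (2014) 809.

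[20] E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. 197 (1998) 247.

[21] D. Panchenko and M. Talagrand, *Guerra's interpolation using Derrida–Ruelle cascades*, arXiv:0708.3641; D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[22] N. Le Roux and Y. Bengio, Neural Comput. 20 (2008) 1631.

[23] J. Boursier and J.-C. Mourrat, *Free energy of non-convex multi-species Ising spin glasses with external fields*, arXiv:2610.18350.

[24] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.
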